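# Sparse CP-Factorization for Tensor Time Series with Dependent Errors: Polynomial-Time Estimation and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strong the factors of a CP-factor model with sparse loading vectors must be for the model to be estimated in polynomial time from the data alone. The number of factors is fixed, the loading vectors and the factor paths are linearly independent, and bounds on the sparsity levels and the error scale are known. The errors are jointly sub-Gaussian, with otherwise arbitrary serial and cross-sectional dependence. When the dimensions grow polynomially with the sample size, we identify an explicit threshold up to logarithmic factors. Above it, a polynomial-time estimator finds the number of factors and estimates the loadings at a rate that cannot be improved even for one factor. Below it, for some admissible error laws, no low-degree polynomial distinguishes one factor from none. The threshold is a minimum over an integer moment order, and it can exceed the detection threshold for independent Gaussian errors by a power of the sample size. The main tool is a sum-of-squares certificate for sparse norms of random tensors.

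## 1 Introduction

Factor models based on the canonical polyadic (CP) decomposition describe a tensor time series through a few scalar series and one loading vector per series and mode. Unlike Tucker loadings, CP loadings are identified up to sign and order, so their zero entries have a meaning. Sparse loadings usually come with weak factors. It is therefore natural to ask how weak a sparse factor can be and still be found.

Han et al. (2024) estimate the model when the loadings are nearly orthogonal and the factors nearly uncorrelated. Chang et al. (2023) remove these two conditions for matrix series. Serially dependent errors are allowed by Chen, Han and Yu (2026) for CP models and by Chen and Lam (2024) for Tucker models.

Our starting point is Chang, Huang, Yao and Yu (2026), abbreviated CHYY. They treat tensors of any order with sparse, linearly independent loadings and correlated factors of possibly bounded strength. Their analysis leaves two questions.

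(a) Their initial estimator needs a linear combination $\xi_t$ of the observations that is already correlated with every factor. When can the estimation be carried out without being given one?

(b) Their identification argument needs serially uncorrelated errors, and they pose the correlated case as an open problem. What does dependence in the errors cost?

One formula answers both questions. Let the $n$ observations have size $d_1\times\cdots\times d_m$, let the loadings of mode $j$ have at most $s_j$ nonzero entries, and let $w$ be the strength of the weakest factor. Regard time as mode $0$, with $d_0=s_0=n$. Call mode $j$ *dense* if $s_j^2>d_j$. Let $\ell$ be a dense mode of largest dimension, and put

$$
d=d_\ell,\qquad s=s_\ell,\qquad M=\prod_{0\le j\le m,\ j\ne\ell}\min(s_j,\sqrt{d_j}).
$$

For integers $q\ge1$ define

$$
\Lambda_q=s\Big\{\Big(\frac ds\Big)^{1/q}+M\Big(\frac d{s^2}\Big)^{1/(2q)}\Big\},\qquad \Lambda=\inf_{q\ge1}\Lambda_q. \tag{1}
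$$

Suppose that the number of factors is fixed, the loadings and factor paths are well conditioned, the errors are jointly sub-Gaussian, and the dimensions are polynomial in $n$. We prove the following, up to logarithmic factors.

* If $nw^2\gg\Lambda$, the model can be estimated in polynomial time. No $\xi_t$, mixing condition or bound on the ratio of the strengths is needed.
* If $nw^2\ll\Lambda$, there are admissible error laws under which no low-degree polynomial detects the factor. These laws may depend on the factor path and the loadings.
* For independent standard Gaussian errors, the corresponding threshold for detecting one factor is $\Lambda_{\rm iid}=M\sqrt d$.

The ratio $\Lambda/\Lambda_{\rm iid}$ is a power of $n$ whenever $d/M^2$ and $s^2/d$ are. For example, take $m=2$, $d_1=n^2$, $s_1=n^{5/4}$, $d_2=n$ and $s_2=n^{1/4}$.

| Task | Threshold for $w^2$, up to logarithms |
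|---|---|
| Estimation with unlimited computation, dependent errors | $n^{1/4}$ |
| Efficient detection, independent Gaussian errors | $n^{3/4}$ |
| Efficient detection and estimation, dependent errors | $n^{7/8}$ |

In the last two rows, the lower bounds concern low-degree tests.

Computational limits for sparse spikes in independent noise have been studied by Berthet and Rigollet (2013), Choo and d'Orsi (2021), Luo and Zhang (2022) and Fu and Sohn (2026). The quantity $\Lambda_{\rm iid}$ is the analogue of those thresholds for unequal modes.

The work closest to (1) concerns sparse singular values of an $n\times d$ Gaussian matrix, where $M=\sqrt n$. For $d\ge n^q$, up to logarithms, d'Orsi et al. (2020) certify the first term of $\Lambda_q$. They also use moment matching to prove low-degree bounds under perturbations. Diakonikolas et al. (2025b) determine, up to an arbitrarily small power of the dimension, when a certificate can improve on the largest singular value. Their boundary corresponds to $q=2$. We certify $\Lambda_q$ for every fixed $q$ and every tensor shape, with only a logarithmic loss. To our knowledge, the range $n^{q-1}\ll d\ll n^q$ with $q\ge3$ is new even for matrices.

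We borrow three further ideas. Transposing the blocks of a quadratic form appears in Hopkins, Shi and Steurer (2015). Transferring a sum-of-squares bound from Gaussian to sub-Gaussian data by Talagrand's theorem is due to Diakonikolas et al. (2025a). Our hard instances use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017).

Section 2 states the model, Section 3 the estimator and Section 4 the theorems. Section 5 discusses their limits. The proofs are in the supplementary material.

*Notation.* Write $[k]=\{1,\dots,k\}$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_0$ counts nonzero entries. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$, and $\sigma_k$ is the $k$-th singular value. The symbols $\circ$, $\otimes$ and $\times_j$ denote outer product, Kronecker product and contraction along mode $j$. The mode-$j$ unfolding is ${\rm Mat}_j$. Put

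$$
D=\prod_{j=1}^md_j,\qquad L=\log(enD),\qquad \psi^2=\max_{j\in[m]}s_j\log(ed_j/s_j).
$$

Limits are taken as $n\to\infty$, and $a_n\ll b_n$ means $a_n/b_n\to0$. Constants $C,c>0$ may change between lines and depend only on the parameters held fixed.

## 2 Model

For fixed $m\ge2$ and a fixed unknown $r\ge0$, we observe

$$
\mathcal Y_t=\sum_{i=1}^r w_if_{t,i}\,a_{i,1}\circ\cdots\circ a_{i,m}+\mathcal E_t,\qquad t\in[n]. \tag{2}
$$

Here $|a_{i,j}|=1$, $n^{-1}\sum_tf_{t,i}^2=1$ and $w_1\ge\dots\ge w_r>0$. The factor paths are treated as deterministic. If they are random, all statements are conditional on them.

Set $a_{i,0}=n^{-1/2}(f_{1,i},\dots,f_{n,i})^\top$ and $\lambda_i=\sqrt n\,w_i$. Stacking the observations gives

$$
\mathcal Y=\mathcal C+\mathcal E,\qquad \mathcal C=\sum_{i=1}^r\lambda_i\,a_{i,0}\circ a_{i,1}\circ\cdots\circ a_{i,m}.
$$

**Assumption 1.** $\mathbb E\exp\langle\mathcal E,\mathcal B\rangle\le\exp(\|\mathcal B\|_{\rm F}^2)$ for every deterministic $\mathcal B\in\mathbb R^{n\times d_1\times\cdots\times d_m}$.

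**Remark 1.** Assumption 1 holds for every centered Gaussian array whose space-time covariance has norm at most $2$. After rescaling, it holds for every linear process with a bounded transfer function and independent centered sub-Gaussian innovations. No separability, stationarity or decay of correlations is required. Compared with CHYY, the assumption allows more dependence and requires lighter tails.

## 3 Methodology

The natural measure of the noise is

$$
\|\mathcal X\|_{\rm sp}=\max\{\langle\mathcal X,b_0\circ\cdots\circ b_m\rangle:\ |b_j|=1,\ |b_j|_0\le s_j\}.
$$

This norm is hard to compute. Our estimator can be run with any norm $\mathcal N\ge\|\cdot\|_{\rm sp}$, and we first construct a tractable one.

### 3.1 A computable norm

Let $N$ be the product of $d_j$ over the dense modes other than $\ell$. Let $p$ and $S$ be the products of $d_j$ and of $s_j$ over the modes that are not dense. Empty products equal $1$. Then $M=S\sqrt N$, and every array can be reshaped to size $p\times d\times N$.

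Take variables $z\in\mathbb R^p$, $x\in\mathbb R^d$, and $u_j\in\mathbb R^{d_j}$ for each dense $j\neq\ell$. Put $u=\otimes_ju_j\in\mathbb R^N$. For $S'\in[S]$ and $s'\in[s]$, consider the equations

$$
z_\alpha^3=z_\alpha,\quad |z|^2=S',\qquad x_i^3=x_i,\quad |x|^2=s',\qquad |u_j|^2=1. \tag{3}
$$

A *pseudo-expectation* of degree $k$ for (3) is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $k$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on polynomial multiples of the equations. Define

$$
\mathcal N_q(\mathcal X)=L\max_{S',s'}\ \max_{\tilde{\mathbb E}}\ \frac{\tilde{\mathbb E}\langle\mathcal X,z\circ x\circ u\rangle}{\sqrt{S's'}}, \tag{4}
$$

where $\tilde{\mathbb E}$ has degree $20q(m+1)$. Lemma L2 shows that $\mathcal N_q$ is a norm dominating $\|\cdot\|_{\rm sp}$.

For fixed $q$, the value of $\mathcal N_q$ and a subgradient are given by polynomially many semidefinite programs of polynomial size. As is customary, we treat convex programs and singular value decompositions as solved exactly.

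### 3.2 Initial estimation of the factor loading vectors

Given a norm $\mathcal N$ and levels $\nu<\theta$, compute

$$
\hat{\mathcal X}\in\arg\min\{\|{\rm Mat}_0(\mathcal X)\|_*:\ \mathcal N(\mathcal Y-\mathcal X)\le\nu\}. \tag{5}
$$

Let $\hat r$ be the number of singular values of the $n\times D$ matrix ${\rm Mat}_0(\hat{\mathcal X})$ that are at least $\theta$. Let $\hat P$ project onto the corresponding right singular vectors. We stop if $\hat r=0$, and report failure if $\hat r>\sqrt{\log n}$.

Put $\zeta=\max\{(\nu/\theta)^{1/2},1/\log n\}$ and take a $\zeta$-net of the unit sphere in the range of $\hat P$. It has $n^{o(1)}$ points. View each point as an $m$-mode tensor, and let $b_j$ be the leading left singular vector of its mode-$j$ unfolding. Keep the tuple $(b_1,\dots,b_m)$ if

$$
|(I-\hat P){\rm vec}(b_1\circ\cdots\circ b_m)|\le\zeta^{1/2}.
$$

Among the kept tuples, choose a maximal family whose first vectors are at least $\zeta^{1/4}$ apart up to sign. Let $T_k$ retain the $k$ largest entries of a vector in absolute value and rescale the result to unit length. The initial estimates are the vectors $T_{s_j}(b_j)$ from the chosen tuples.

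### 3.3 Double projection estimation

The refinement is a contemporaneous version of the double projection of CHYY. It is also close to the concurrent orthogonalization of Han and Zhang (2023).

Given $\hat A_j=(\hat a_{1,j},\dots,\hat a_{\hat r,j})$, let $\hat a_{i,j}^+$ be the columns of $\hat A_j(\hat A_j^\top\hat A_j)^{-1}$. Let $\hat F$ have columns $\mathcal Y\times_{j\in[m]}\hat a^+_{i,j}$, and let $\hat a_{i,0}^+$ be the columns of $\hat F(\hat F^\top\hat F)^{-1}$. Update all loadings simultaneously by

$$
\hat a_{i,j}\leftarrow T_{s_j}\big(\mathcal Y\times_{k\in\{0,\dots,m\}\setminus\{j\}}\hat a_{i,k}^+\big),\qquad j\in[m]. \tag{6}
$$

We perform $\lceil\log_2(2+\|\mathcal Y\|_{\rm F})\rceil$ updates, and report failure if an inverse does not exist.

## 4 Theoretical analysis

### 4.1 Assumptions

Write $A_j=(a_{1,j},\dots,a_{r,j})$.

**Assumption 2.** For a fixed $\kappa\ge1$ and all $0\le j\le m$, we have $\sigma_r(A_j)\ge1/\kappa$ and $\max_i|a_{i,j}|_0\le s_j$.

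For $j\ge1$ this is the condition of CHYY. For $j=0$ it asks only that the normalized second-moment matrix of the factor paths be nondegenerate. Subject to this, the factors may be correlated, trending or integrated.

We measure the error by

$$
{\rm err}=\min_{\pi}\ \max_{i\in[r],\,j\in[m]}\ \min_\pm|\hat a_{\pi(i),j}\pm a_{i,j}|,
$$

where $\pi$ ranges over the permutations of $[r]$.

### 4.2 Theoretical guarantees of the proposed method

**Theorem 1.** (i) *Let Assumptions 1 and 2 hold. Suppose that $\mathcal N\ge\|\cdot\|_{\rm sp}$, that $\mathbb P\{\mathcal N(\mathcal E)\le\nu\}\to1$, and that $\nu\ll\theta\ll\sqrt n\,w_r$. Then $\mathbb P(\hat r=r)\to1$ and*

$$
{\rm err}=O_{\rm p}\Big(\frac{\psi}{w_r\sqrt n}+\frac1{w_r^2}\Big). \tag{7}
$$

*If $r=0$, the condition on $w_r$ is void and $\mathbb P(\hat r=0)\to1$. For $\mathcal N=\|\cdot\|_{\rm sp}$, suitable $\nu$ and $\theta$ exist whenever $nw_r^2\gg n+\psi^2$.*

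(ii) *Let $w\ge1$ and $\min_js_j\ge2$. For large $n$ and every estimator, there is a one-factor model satisfying Assumptions 1 and 2, with $w_1\ge w$, under which*

$$
\mathbb P\Big[{\rm err}\ge c\min\Big\{1,\frac{\psi}{w\sqrt n}+\frac1{w^2}\Big\}\Big]\ge c.
$$

With unlimited computation, the threshold for $nw^2$ is therefore $n+\psi^2$. The main result controls the tractable norm (4).

**Theorem 2.** *Fix $q\ge1$. There is a constant $C_0$, depending only on $m$ and $q$, such that Assumption 1 implies*

$$
\mathbb E\,\mathcal N_q(\mathcal E)\le L^{C_0}\sqrt{\Lambda_q}. \tag{8}
$$

*Take $\mathcal N=\mathcal N_q$, $\nu=L^{C_0+1}\sqrt{\Lambda_q}$ and $\theta=L\nu$. The estimator then runs in time polynomial in $nD$ and $\log(2+\|\mathcal Y\|_{\rm F})$. Under Assumptions 1 and 2, the conclusions of Theorem 1(i) hold whenever*

$$
nw_r^2\ge L^{2C_0+6}\Lambda_q.
$$

To choose $q$, note that the first term in (1) is nonincreasing in $q$ and the second is increasing. The first is at least as large as the second exactly when $M^{2q}\le d$.

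If $\ell=0$, then $\Lambda=\Lambda_1=n+M\sqrt n$. If $\ell\ne0$, then $M^2\ge n$. Let $q_0\ge0$ be the largest integer with $M^{2q_0}\le d$. Within a factor of two,

$$
\Lambda\asymp\min\Big\{s\Big(\frac ds\Big)^{1/q_0},\ sM\Big(\frac d{s^2}\Big)^{1/(2q_0+2)}\Big\},
$$

with the first entry omitted when $q_0=0$. Hence, if $D\le n^\gamma$ for a fixed $\gamma$, some $q\le\gamma+1$ has $\Lambda_q\le2\Lambda$, and Theorem 2 reaches $\Lambda$ in polynomial time.

### 4.3 Computational lower bounds

Let $\mathbb Q$ be the law of an array of independent $N(0,1)$ entries. This is model (2) with $r=0$. Call $\mathbb P$ a *$w$-planted law* if it is a mixture of one-factor models in which, with mixing probability tending to one, Assumptions 1 and 2 hold and $w_1\ge w$. Define

$$
{\rm Adv}_k(\mathbb P)=\sup_\Psi\frac{|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|}{({\rm Var}_{\mathbb Q}\Psi)^{1/2}},
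$$

where $\Psi$ ranges over nonconstant polynomials of degree at most $k$ in the data.

**Theorem 3.** *Let $D\le n^\gamma$ for a fixed $\gamma$, and let $k=k_n\to\infty$.*

(i) *If $nw^2\le\Lambda/k^{m+1}$, there is a $w$-planted law with ${\rm Adv}_k(\mathbb P)\to0$.*

(ii) *If $nw^2\le\Lambda_{\rm iid}/k^{m+1}$, there is such a law with independent $N(0,1)$ errors and an independent stationary Gaussian AR(1) factor having any fixed coefficient in $(-1,1)$.*

**Remark 2.** Theorem 3 is an unconditional statement about polynomials. With $k=\lceil L^2\rceil$, it is the standard evidence that no polynomial-time test has vanishing error probabilities (Kunisky, Wein and Bandeira, 2019). That last implication is conjectural.

Hardness of testing carries over to estimation when $nw^2\gg n+\psi^2$. Given consistent estimates, the statistic $|\mathcal Y\times_{j\in[m]}T_{s_j}(\hat a_{1,j})|$ exceeds $\sqrt n\,w/2$ with probability tending to one under $\mathbb P$. Under $\mathbb Q$ it is $O_{\rm p}(\sqrt n+\psi)$, by Lemma L1.

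**Remark 3.** With independent $N(0,1)$ errors, one factor can be detected at $\Lambda_{\rm iid}$, up to logarithms. If $d\le N$, then $\Lambda_1\le2\Lambda_{\rm iid}$ and Theorem 2 applies.

If $d>N$, use the largest squared singular value among the $p$ slices of size $d\times N$. Under $\mathbb Q$ it is at most $d+CL\sqrt{dN}$ with probability tending to one. Under the alternative, some slice has a rank-one mean of squared norm at least $\lambda_1^2/S$. Multiplying that slice by the right singular vector of its mean shows that the statistic is at least $d+\lambda_1^2/(2S)-O_{\rm p}(\sqrt d)$. The test succeeds when $\lambda_1^2\gg L\Lambda_{\rm iid}$.

**Remark 4.** Suppose $s_j^2\le d_j$ for all $j\in[m]$, so that $S=\prod_{j\in[m]}s_j$ and $\Lambda_{\rm iid}=S\sqrt n$. Given a suitable $\xi_t$, the one-pass estimator of CHYY is consistent at bounded strength when $n\gg S\log D$. By Theorem 3(ii), low-degree methods using only the data need $n\gtrsim S^2$, up to logarithms. In the range between these two sample sizes, the assumption on $\xi_t$ contains the computationally hard part of the problem.

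**Remark 5.** The proofs of (8) and Theorem 3 also apply when $m=1$. Consider an $n\times d$ Gaussian matrix with $n\le d\le n^\gamma$ and $s>\sqrt d$. Its largest squared $s$-sparse singular value can be certified in polynomial time to be at most $L^C\Lambda$, where $M=\sqrt n$. A spike smaller than this by a logarithmic factor can be planted without detection by polynomials of degree $L^2$.

## 5 Discussion

The form of (1) has a simple interpretation. Along the hidden direction formed by the other modes, the $d$ slices of mode $\ell$ contain $s$ outliers. Errors of unknown law can absorb the effect of these outliers on the first $2q$ moments as long as $nw^2\ll s(d/s)^{1/q}$. An effect on the $2q$-th moment becomes visible to low-degree methods only when $nw^2$ exceeds the second term of $\Lambda_q$. An estimator must overcome both obstacles at the same order $q$.

The lower bound in Theorem 3(i) is a worst case over Assumption 1. We do not know whether the whole curve (1) persists for Gaussian errors, or for errors independent of a random factor. The semidefinite programs are large, and we make no claim about their practical speed. Heavier tails and a growing number of factors are not covered.

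---

# Supplementary Material

Section A proves the theorems and Section B the auxiliary lemmas. Throughout, $\mathcal G$ is an array of independent $N(0,1)$ entries and ${\rm He}_k$ is the monic Hermite polynomial of degree $k$.

## A Proofs of Theorems 1–3

### A.1 Proof of Theorem 1

Let $\varepsilon=\|\mathcal E\|_{\rm sp}$. Define $\varepsilon_0$ in the same way, with $b_0$ restricted to the column space of $A_0$.

**Lemma L1.** *Under Assumption 1, every bounded set $\mathcal K$ satisfies*

$$
\mathbb E\sup_{\mathcal B\in\mathcal K}\langle\mathcal E,\mathcal B\rangle\le C\,\mathbb E\sup_{\mathcal B\in\mathcal K}\langle\mathcal G,\mathcal B\rangle
$$

*with an absolute constant $C$. Moreover, $\mathbb E\varepsilon\le C(\sqrt n+\psi)$ and $\mathbb E\varepsilon_0\le C\psi$.*

The lemma and Markov's inequality give the last sentence of part (i). In Steps 1–3 we work on the event $\mathcal N(\mathcal E)\le\nu$. There, $\mathcal C$ is feasible in (5) and $\varepsilon\le\nu\ll\lambda_r$. If $r=0$, then $\hat{\mathcal X}=0$ and $\hat r=0$. Assume $r\ge1$ from now on.

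**Step 1: The number of factors and the factor space.** Put $v_i={\rm vec}(a_{i,1}\circ\cdots\circ a_{i,m})$ and $V=(v_1,\dots,v_r)$. Let $P$ project onto the column space of $V$. The matrix $V^\top V$ is the entrywise product of the matrices $A_j^\top A_j$, so $\sigma_r(V)\ge1/\kappa$ by Schur's product theorem.

Write $X_0={\rm Mat}_0(\mathcal C)$ and $\hat X={\rm Mat}_0(\hat{\mathcal X})$. Since $\|\hat{\mathcal X}-\mathcal C\|_{\rm sp}\le2\nu$,

$$
|(\hat X-X_0)v_i|\le2\nu,\qquad i\in[r]. \tag{S.1}
$$

Let $O$ be obtained from $X_0$ by replacing its nonzero singular values by $1$. Then $O=OP=\sum_io_iv_i^\top$ with $|o_i|\le\kappa$, and $\|X_0\|_*=\langle X_0,O\rangle$. Optimality and (S.1) give

$$
\|\hat X\|_*-\langle\hat X,O\rangle\le\langle X_0-\hat X,O\rangle\le2r\kappa\nu.
$$

Let $\hat X=\sum_k\hat\sigma_kx_ky_k^\top$ be a singular value decomposition. We have $x_k^\top Oy_k\le|Py_k|\le1-|(I-P)y_k|^2/2$. Hence

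$$
\theta\|(I-P)\hat P\|_{\rm F}^2\le\sum_k\hat\sigma_k|(I-P)y_k|^2\le4r\kappa\nu.
$$

Since $\hat r-r\le\|(I-P)\hat P\|_{\rm F}^2\to0$, we get $\hat r\le r$ for large $n$.

Conversely, (S.1) gives $\sigma_r(\hat XV)\ge\lambda_r/\kappa^3-2\nu\sqrt r$. As $\|V\|\le\sqrt r$, this implies $\hat\sigma_r\ge\theta$ for large $n$. Thus $\hat r=r$ and $\|\hat P-P\|\le C\zeta$.

**Step 2: Consistency of the initial estimates.** Each $v_i$ is within $C\zeta$ of a net point. Every unfolding of $v_i$ has rank one and norm one. By Wedin's theorem, the tuple computed from that point has each $b_j$ within $C\zeta$ of $\pm a_{i,j}$. It is therefore kept.

Conversely, a kept tuple satisfies

$$
\Big|{\rm vec}(b_1\circ\cdots\circ b_m)-\sum_i\beta_iv_i\Big|\le C\zeta^{1/2}
$$

for some coefficients $\beta_i$. One of them has $|\beta_i|\ge1/(2r)$. Fix $j$, and contract each mode $k\in[m]\setminus\{j\}$ with the $i$-th column of $A_k(A_k^\top A_k)^{-1}$. Because $m\ge2$, all other factors vanish. So $\beta_ia_{i,j}$ is within $C\zeta^{1/2}$ of a multiple of $b_j$, and $b_j$ is within $C\zeta^{1/2}$ of $\pm a_{i,j}$.

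Distinct columns of $A_1$ are at least $\sqrt2/\kappa$ apart up to sign. The maximal family thus contains exactly one tuple for each factor.

We will use the following property of truncation. If $a$ is a $k$-sparse unit vector and $\beta\ge1/2$, then

$$
|T_k(\beta a+\eta)-a|\le8\max_{|J|\le2k}|\eta_J|. \tag{S.2}
$$

Indeed, let $J$ be the union of the support of $a$ and the retained coordinates. Before rescaling, the truncated vector is the best $k$-sparse approximation of $(\beta a+\eta)_J$. It is therefore within $2|\eta_J|$ of $\beta a$. Rescaling costs a factor of at most $2/\beta$.

By (S.2), the initial error is at most $C\zeta^{1/2}\to0$.

**Step 3: Error reduction across iterations.** Let the current error be $\delta\le c$. Relabel the factors and move signs into the $a_{i,0}$, so that $|\hat a_{i,j}-a_{i,j}|\le\delta$. For $j\in[m]$, the vectors $\hat a^+_{i,j}$ are bounded and $rs_j$-sparse, and

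$$
\langle a_{l,j},\hat a^+_{i,j}\rangle=\mathbf 1\{l=i\}+O(\delta).
$$

An $rs_j$-sparse vector is a sum of $r$ vectors that are $s_j$-sparse and no longer than it. With $F=A_0\,{\rm diag}(\lambda_1,\dots,\lambda_r)$, we obtain

$$
\hat F=F\Gamma+W,\qquad\|\Gamma-I\|\le C\delta,\qquad\|W\|\le C\varepsilon.
$$

In particular $\sigma_r(\hat F)\ge c\lambda_r$.

Put $U=\hat F(\hat F^\top\hat F)^{-1}$, and let $P_0$ project onto the column space of $A_0$. The identities $\Gamma^\top F^\top U=I-W^\top U$ and $(I-P_0)U=(I-P_0)W(\hat F^\top\hat F)^{-1}$ yield

$$
\|U\|\le\frac C{\lambda_r},\qquad\|F^\top U-I\|\le C\Big(\delta+\frac\varepsilon{\lambda_r}\Big),\qquad\|(I-P_0)U\|\le\frac{C\varepsilon}{\lambda_r^2}.
$$

The signal part of the vector in (6) is

$$
\sum_{l=1}^r(F^\top U)_{li}\prod_{k\in[m]\setminus\{j\}}\langle a_{l,k},\hat a_{i,k}^+\rangle\;a_{l,j}.
$$

The coefficient of $a_{i,j}$ is at least $1/2$. Since $m\ge2$, the other coefficients are $O\{\delta(\delta+\varepsilon/\lambda_r)\}$.

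For the noise part, split $\hat a^+_{i,0}$ into its images under $P_0$ and $I-P_0$. On any $2s_j$ coordinates, the noise then has norm at most $C(\varepsilon_0/\lambda_r+\varepsilon^2/\lambda_r^2)$. By (S.2), the new error satisfies

$$
\delta'\le\frac\delta2+C\Big(\frac{\varepsilon_0}{\lambda_r}+\frac{\varepsilon^2}{\lambda_r^2}\Big).
$$

The last term tends to zero, so the condition $\delta\le c$ is preserved. Also $\|\mathcal Y\|_{\rm F}\ge c\|\hat F\|\ge c\lambda_r$. After the prescribed number of updates,

$$
{\rm err}\le C\Big(\frac{1+\varepsilon_0}{\lambda_r}+\frac{\varepsilon^2}{\lambda_r^2}\Big).
$$

By Lemma L1 and ${\rm err}\le2$, this is $O_{\rm p}(\psi/\lambda_r+n/\lambda_r^2)$, which is (7).

**Step 4: Proof of part (ii).** It suffices to obtain the two terms separately.

For the first, take independent $N(0,1)$ errors and fix every parameter except $a_{1,j}$, where $j$ attains $\psi$. The problem reduces to observing $\sqrt n\,w\,a_{1,j}$ in standard Gaussian noise. Let $a_{1,j}=(\sqrt{1-\delta^2},\delta b)$, where $b$ ranges over a $c$-separated set of $(s_j-1)$-sparse unit vectors of log-cardinality at least $c\psi^2$. Such a set exists by the Varshamov–Gilbert bound. The Kullback–Leibler divergences are at most $2nw^2\delta^2$. Fano's inequality, or the two-point bound when $\psi$ is bounded, applies with $\delta=c\min\{1,\psi/(w\sqrt n)\}$.

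For the second, choose admissible vectorized loadings $v,v'$ that differ only in mode 1, at an angle with sine $1/(4w^2)$. Draw $w_1f_{t,1}$ independently from $N(0,4w^2)$. Pair $v$ with independent $N(0,I)$ errors. Pair $v'$ with Gaussian errors that are independent over time and have covariance

$$
I+4w^2(vv^\top-v'v'^\top).
$$

This matrix lies between $0$ and $2I$, so Assumption 1 holds. The two mixtures give the same law to the data, and $w_1\ge w$ with probability tending to one. Their loadings are at least $1/(4w^2)$ apart, which proves the claim. $\square$

### A.2 Proof of Theorem 2

We use two lemmas. The second is a special case of known bounds for graph matrices and matrix chaoses (Ahn, Medarametla and Potechin, 2016; Bandeira et al., 2025). A short proof is included in Section B.

**Lemma L2.** *$\mathcal N_q$ is a norm, and $\|\cdot\|_{\rm sp}\le\mathcal N_q\le L\|\cdot\|_{\rm F}$.*

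Write $[\![g_1\cdots g_K]\!]$ for the Wick product of jointly Gaussian variables, applied entrywise to arrays. It factorizes over independent groups of variables. For a standard Gaussian vector $g$, the polynomial identity

$$
{\rm He}_K(\langle g,v\rangle)=\langle[\![g^{\otimes K}]\!],v^{\otimes K}\rangle \tag{S.3}
$$

holds modulo $|v|^2=1$.

Let $\omega$ range over a product $\Omega$ of finite index sets. Let $I_1,\dots,I_K,I_{\rm row},I_{\rm col}$ be sub-tuples of $\omega$, possibly with some constant entries appended, that together contain every coordinate. Consider

$$
X=\sum_{\omega\in\Omega}\tau_\omega[\![\mathcal G_{I_1}\cdots\mathcal G_{I_K}]\!]\,e_{I_{\rm row}}e_{I_{\rm col}}^\top,\qquad\tau_\omega\in\{0,1\}.
$$

An *assignment* puts each of $I_1,\dots,I_K$ on the row side, with $I_{\rm row}$, or on the column side, with $I_{\rm col}$. A coordinate is *shared* if it occurs on both sides. Let $\mathcal V(X)$ be the maximum, over assignments, of the product of the sizes of the index sets of the unshared coordinates.

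**Lemma L3.** *For $k\ge\max(2,\log|\Omega|)$, we have $(\mathbb E\|X\|^k)^{1/k}\le C_Kk^{K/2}\sqrt{\mathcal V(X)}$.*

**Step 1: Reductions.** The statements about the estimator follow from (8), Markov's inequality, Lemma L2 and Theorem 1. A norm is a supremum of linear forms, so by Lemma L1 it is enough to prove (8) for $\mathcal G$.

If $q\ge2$ and $d<N^{q-1}$, then $d<M^{2(q-1)}$. The second term of $\Lambda_{q-1}$ is then the larger, and $\Lambda_{q-1}\le2\Lambda_q$. Lowering $q$ while keeping the degree in (4), we may assume $N^{q-1}\le d$.

Write $g_{\alpha,i}\in\mathbb R^N$ for the fibers of $\mathcal G$. The proof uses at most $(nD)^C$ matrices of the form in Lemma L3. Take $k=CL$ in that lemma and apply Markov's inequality. With probability at least $1-1/(nD)$, all these matrices and all fibers satisfy

$$
\|X\|\le L^C\sqrt{\mathcal V(X)},\qquad|g_{\alpha,i}|^2\le L^CN. \tag{S.4}
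$$

By Lemma L2 and Cauchy–Schwarz, the complementary event contributes at most $L$ to $\mathbb E\,\mathcal N_q(\mathcal G)$. It remains to show that (S.4) implies

$$
\tilde{\mathbb E}\langle\mathcal G,z\circ x\circ u\rangle\le L^C\sqrt{S's'\Lambda_q} \tag{S.5}
$$

for all $S'$, $s'$ and $\tilde{\mathbb E}$.

Write $P\preceq Q$ if $Q-P$ is a sum of squares modulo (3). All degrees below are within the limit in (4). Cauchy–Schwarz holds in this order, as do $y^\top\Phi y\preceq\|\Phi\||y|^2$ and all valid inequalities between univariate polynomials.

If $\sigma^3=\sigma$, then $\pi_\pm=(\sigma^2\pm\sigma)/2$ and $1-\sigma^2$ equal their own squares. The identity $\sigma^2Q-\sigma P=\pi_+(Q-P)+\pi_-(Q+P)$ shows that

$$
\pm P\preceq Q\quad\Longrightarrow\quad\sigma P\preceq\sigma^2Q. \tag{S.6}
$$

Finally, let $R$ be a fixed monic polynomial of even degree $h$. Since $R(y)\ge y^h/2-C$,

$$
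|y|^k\le C\mu^k+\mu^{k-h}R(y)\qquad(y\in\mathbb R,\ \mu\ge1,\ 1\le k<h). \tag{S.7}
$$

**Step 2: The case $N^q\le d$.** Put $y_i=S'^{-1/2}\sum_\alpha z_\alpha\langle g_{\alpha,i},u\rangle$. For $\boldsymbol\alpha\in[p]^{2q}$, let $z_{\boldsymbol\alpha}=\prod_lz_{\alpha_l}$ and

$$
\Phi_{\boldsymbol\alpha}=\sum_{i=1}^d[\![(g_{\alpha_1,i}\otimes\cdots\otimes g_{\alpha_q,i})(g_{\alpha_{q+1},i}\otimes\cdots\otimes g_{\alpha_{2q},i})^\top]\!].
$$

The coordinates of this sum are $i$ and $2q$ indices in $[N]$. If $i$ is shared, the unshared coordinates contribute at most $N^{2q}\le dN^q$. Otherwise all Gaussian factors lie on one side, and $q$ of the other indices are shared. Hence $\mathcal V(\Phi_{\boldsymbol\alpha})\le dN^q$.

The vector $z\otimes u/\sqrt{S'}$ has unit length modulo (3). Also $z_{\boldsymbol\alpha}^3=z_{\boldsymbol\alpha}$ and $\sum_{\boldsymbol\alpha}z_{\boldsymbol\alpha}^2=S'^{2q}$. By (S.3), (S.4) and (S.6),

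$$
\sum_i{\rm He}_{2q}(y_i)=S'^{-q}\sum_{\boldsymbol\alpha}z_{\boldsymbol\alpha}(u^{\otimes q})^\top\Phi_{\boldsymbol\alpha}u^{\otimes q}\preceq L^CS'^q\sqrt{dN^q}\le L^CM^q\sqrt d.
$$

Apply (S.7) with $k=1$ and $R={\rm He}_{2q}+C\ge0$. Then (S.6) and $x_i^2\preceq1$ give

$$
\tilde{\mathbb E}\sum_ix_iy_i\le C\mu s'+\mu^{1-2q}L^C(d+M^q\sqrt d).
$$

Choose $\mu^2=\Lambda_q/s'\ge1$. Then

$$
s'\mu^{2q}\ge s^{1-q}\Lambda_q^q\ge d+M^q\sqrt d.
$$

So $\tilde{\mathbb E}\sum_ix_iy_i\le L^C\sqrt{s'\Lambda_q}$, which is (S.5).

**Step 3: Reduction to one slice when $d<N^q$.** Put

$$
\Lambda'=s^{1-1/q}(dN^q)^{1/(2q)}.
$$

Then $S\Lambda'$ is the second term of $\Lambda_q$. Fix $\alpha$, and write $g_i=g_{\alpha,i}$ and $y_i=\langle g_i,u\rangle$. Steps 4 and 5 prove that

$$
\Big|\tilde{\mathbb E}'\sum_ix_iy_i\Big|\le L^C\sqrt{s'\Lambda'} \tag{S.8}
$$

for every pseudo-expectation $\tilde{\mathbb E}'$ whose degree is four less than that in (4).

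This implies (S.5). Indeed, write $z_\alpha=\pi_+-\pi_-$ as above. The functional $\tilde{\mathbb E}(\pi_\pm\,\cdot\,)/\tilde{\mathbb E}\pi_\pm$ is such an $\tilde{\mathbb E}'$. If $\tilde{\mathbb E}\pi_\pm=0$, the corresponding term vanishes by Cauchy–Schwarz. The weights $\tilde{\mathbb E}\pi_\pm$ sum to $S'$ over $\alpha$ and both signs. Hence the left side of (S.5) is at most $S'L^C\sqrt{s'\Lambda'}\le L^C\sqrt{S's'\Lambda_q}$.

By the symmetry $x\to-x$, it suffices to prove (S.8) without the absolute value.

**Step 4: The case $q=1$ and $d<N$.** Order the dense modes other than $\ell$. Take the longest initial segment whose product of dimensions $N_1$ is at most $\sqrt{dN}$, and put $N_2=N/N_1$. If any mode remains, then $N_1d>\sqrt{dN}$, because $d$ is the largest dense dimension. So $N_2\le\sqrt{dN}$ in all cases.

Write $u=u'\otimes u''$ accordingly. Because $u$ is a product, $\sum_i{\rm He}_2(y_i)=u^\top\Phi u$ for

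$$
\Phi_{(a,b),(a',b')}=\sum_i[\![g_i(a,b')\,g_i(a',b)]\!].
$$

Assigning both Gaussian factors to one side gives the value $dN$. Assigning them to opposite sides gives $N_1^2$ or $N_2^2$. Thus $\mathcal V(\Phi)\le dN$, and

$$
\Big(\sum_ix_iy_i\Big)^2\preceq s'\sum_iy_i^2\preceq s'(d+L^C\sqrt{dN}).
$$

Since $d\le\sqrt{dN}=\Lambda'$, (S.8) follows.

**Step 5: The case $q\ge2$ and $N^{q-1}\le d<N^q$.** Here a single fiber can contribute $N^q$ to $\sum_iy_i^{2q}$, so the argument of Step 2 loses a polynomial factor. We instead square a weighted sum of degree-$q$ Hermite polynomials and treat its diagonal separately.

Let $\iota=0$ for even $q$ and $\iota=1$ for odd $q$. Put

$$
h=q+\iota,\qquad\eta_i=x_i^2y_i^\iota,\qquad Q=\sum_i\eta_i{\rm He}_q(y_i).
$$

Apply (S.7) with $R(y)=y^\iota{\rm He}_q(y)$, and then (S.6). For every $\mu\ge1$,

$$
\sum_ix_iy_i\preceq C\mu s'+\mu^{1-h}Q. \tag{S.9}
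$$

If $q$ is even, $|\eta|^2=s'$. If $q$ is odd, then $h\ge4$, and (S.7) with $k=2$ gives

$$
|\eta|^2\preceq C\mu^2s'+\mu^{2-h}Q. \tag{S.10}
$$

Let $H_i$ be $[\![g_i^{\otimes q}]\!]$ reshaped to size $N\times N^{q-1}$, and let $\bar u=u^{\otimes(q-1)}$. By (S.3), $Q=u^\top\sum_i\eta_iH_i\bar u$. Cauchy–Schwarz gives

$$
Q^2\preceq\sum_i\eta_i^2|H_i\bar u|^2+\sum_{i\ne i'}\eta_i\eta_{i'}\,\bar u^\top H_{i'}^\top H_i\bar u. \tag{S.11}
$$

*The diagonal sum.* Stack the $H_i$ vertically into a matrix $H$. If $i$ is unshared, all Gaussian factors lie on the row side and the value is $dN$. If $i$ is shared, the value is at most $N^q\le dN$. So $\|H\|^2\le L^CdN$. Moreover $\eta_i^2\preceq L^CN^\iota$ by (S.4). The diagonal sum is therefore $\preceq L^CdN^{1+\iota}$.

*The off-diagonal sum.* This sum equals $(\eta\otimes\bar u)^\top B(\eta\otimes\bar u)$, where $B$ has zero diagonal blocks and $(i,i')$ block $H_{i'}^\top H_i$. For $\mathbf c,\mathbf c'\in[N]^{q-1}$ and $i\neq i'$, independence of $g_i$ and $g_{i'}$ gives

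$$
B_{(i,\mathbf c),(i',\mathbf c')}=\sum_{a=1}^N\Big[\!\!\Big[\,g_{i'}(a)\prod_lg_{i'}(c_l)\cdot g_i(a)\prod_lg_i(c'_l)\Big]\!\!\Big].
$$

The product of the sizes of all index sets is $d^2N^{2q-1}$. If $i'$ is unshared, every factor involving $g_{i'}$ lies on the column side, so all of $\mathbf c$ is shared. If $i$ is unshared, every factor involving $g_i$ lies on the row side, so all of $\mathbf c'$ is shared. If both are unshared, $a$ is shared too.

According as both, one or neither of $i,i'$ is shared, the value is at most $N^{2q-1}$, $dN^q$ or $d^2$. In the present range each is at most $dN^q$. Therefore (S.11) implies

$$
(\tilde{\mathbb E}'Q)^2\le L^C\sqrt{dN^q}\;\tilde{\mathbb E}'|\eta|^2+L^CdN^{1+\iota}. \tag{S.12}
$$

*The choice of $\mu$.* Let $\mu_0^2=\Lambda'/s'$. Since $N^q>d\ge s$, we have $\mu_0\ge1$. Since $s'\le s$,

$$
s'\mu_0^{2q}\ge s^{1-q}\Lambda'^q=\sqrt{dN^q}.
$$

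We also have $s'^2\mu_0^{2h}\ge dN^{1+\iota}$. For even $q$, the left side is at least $s\sqrt{dN^q}\ge dN$, because $s>\sqrt d$ and $q\ge2$. For odd $q$, it is at least $\Lambda'\sqrt{dN^q}\ge dN^2$, because $\Lambda'\ge\sqrt{dN}$ and $q\ge3$.

Take $\mu=L^{C_1}\mu_0$ with $C_1$ large. Then (S.12) becomes

$$
(\tilde{\mathbb E}'Q)^2\le s'\mu^{2q}\,\tilde{\mathbb E}'|\eta|^2+s'^2\mu^{2h}.
$$

Substitute $|\eta|^2=s'$ for even $q$, and (S.10) for odd $q$. In both cases,

$$
(\tilde{\mathbb E}'Q)^2\le Cs'^2\mu^{2h}+s'\mu^h|\tilde{\mathbb E}'Q|.
$$

Hence $|\tilde{\mathbb E}'Q|\le Cs'\mu^h$. By (S.9), $\tilde{\mathbb E}'\sum_ix_iy_i\le C\mu s'$, which is (S.8). $\square$

### A.3 Proof of Theorem 3

**Step 1: Random loadings.** Let $a_j$ have a uniformly random support of size $s_j$ and independent entries $\pm s_j^{-1/2}$ on it. Let $a_j'$ be an independent copy.

The size of the intersection of the two supports is hypergeometric with mean $s_j^2/d_j$. By comparison with the binomial law, its $L^l$ norm is at most $C(s_j^2/d_j+l)$. Khintchine's inequality then gives

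$$
\big(\mathbb E|\langle a_j,a_j'\rangle|^l\big)^{1/l}\le\frac{Cl}{\min(s_j,\sqrt{d_j})},\qquad l\ge1. \tag{S.13}
$$

Draw these vectors independently for $j\ne\ell$, and put $v=\otimes_{j\ne\ell}a_j$. For an independent copy $v'$,

$$
|\mathbb E\langle v,v'\rangle^l|\le\vartheta^l\quad(l\le k),\qquad\vartheta=(Ck)^m/M. \tag{S.14}
$$

Let $Y_1,\dots,Y_d$ be the vectorized slices of $\mathcal Y$ along mode $\ell$. Put $\mu^2=4nw^2/s$. Note that $s>\sqrt d\ge\sqrt n\to\infty$.

**Step 2: Part (i) when $\mu\le1$.** Draw $\beta_i$ independently from $N(0,1/2)$ for $i\le s$, and put $\beta_i=0$ for $i>s$. Let $Y_i=\beta_iv+E_i$. The $E_i$ are independent Gaussian vectors, with covariance $I-vv^\top/2$ for $i\le s$ and $I$ otherwise.

Given $(\beta,v)$, this is a one-factor model satisfying both assumptions. With probability tending to one, $\lambda_1^2=|\beta|^2\ge s/4\ge nw^2$. The mixture is exactly $\mathbb Q$.

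**Step 3: The planted law when $\mu>1$.** Let $q_0$ be the largest integer with $M^{2q_0}\le d$. If $\ell\ne0$, then $q_0\le\gamma$. If $\ell=0$, the inequalities $n/4<nw^2\le(n+M\sqrt n)/k^{m+1}$ force $q_0=0$ for large $n$.

The hypothesis and $\Lambda\le\Lambda_{q_0+1}$ give

$$
\mu^2\le8k^{-m-1}M(d/s^2)^{1/(2q_0+2)}. \tag{S.15}
$$

If $q_0\ge1$, then $\Lambda\le\Lambda_{q_0}$ also gives

$$
\mu^2\le8k^{-m-1}(d/s)^{1/q_0}. \tag{S.16}
$$

Put $\rho=s/(2d)$, and let $\varphi$ be the standard normal density. If $q_0=0$, set $\chi=0$. Otherwise let $\chi$ vanish outside $[-1,1]$ and equal there the even polynomial of degree at most $2q_0$ determined by

$$
\int\chi\varphi=0,\qquad\int\chi\varphi\,{\rm He}_l=-\frac{\rho\mu^l}{1-\rho}\quad(l=2,4,\dots,2q_0).
$$

This linear system has a fixed invertible Gram matrix. Hence $\|\chi\|_\infty\le C\rho\mu^{2q_0}$. By (S.16), this is at most $1$ for large $n$.

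Draw $\sigma_i$ independently, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. Given $\sigma_i$, draw $\epsilon_i$ from the density $\varphi$ if $\sigma_i\ne0$, and from $(1+\chi)\varphi$ if $\sigma_i=0$. With independent standard Gaussian vectors $g_i$, set

$$
Y_i=\mu\sigma_iv+\{\epsilon_iv+(I-vv^\top)g_i\}.
$$

Condition on $(\sigma,v)$. Each $\epsilon_i$ is symmetric with density at most $2\varphi$, so for real $\tau$,

$$
\mathbb Ee^{\tau\epsilon_i}=1+\mathbb E\{\cosh(\tau\epsilon_i)-1\}\le1+2(e^{\tau^2/2}-1)\le e^{\tau^2}.
$$

The errors in braces therefore satisfy Assumption 1. With probability tending to one, $s/4\le|\sigma|_0\le s$. Then Assumption 2 holds and $\lambda_1^2=\mu^2|\sigma|_0\ge nw^2$. The resulting mixture $\mathbb P$ is $w$-planted.

**Step 4: The low-degree calculation.** Let $c_l=\mathbb E\,{\rm He}_l(\mu\sigma_i+\epsilon_i)/\sqrt{l!}$. Recall that ${\rm He}_l$ has mean $\mu^l$ under $N(\mu,1)$. By construction, $c_0=1$, and $c_l=0$ if $l$ is odd or $2\le l\le2q_0$. For the remaining $l$,

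$$
|c_l|\le\rho\mu^l+\|\chi\|_\infty\le C\rho\mu^l.
$$

Given $v$, the likelihood ratio with respect to $\mathbb Q$ is

$$
\prod_{i=1}^d\sum_{l\ge0}\frac{c_l}{\sqrt{l!}}\,{\rm He}_l(\langle Y_i,v\rangle).
$$

The quantity $1+{\rm Adv}_k^2$ is the squared $L^2(\mathbb Q)$ norm of the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $k$. We have

$$
\mathbb E_{\mathbb Q}\,{\rm He}_l(\langle Y_i,v\rangle){\rm He}_{l'}(\langle Y_i,v'\rangle)=\mathbf 1\{l=l'\}\,l!\,\langle v,v'\rangle^l.
$$

Together with (S.14), this yields

$$
1+{\rm Adv}_k^2=\sum_{l_1+\dots+l_d\le k}\ \prod_ic_{l_i}^2\;\mathbb E\langle v,v'\rangle^{l_1+\dots+l_d}\le\exp\Big\{C\frac{s^2}d\sum_{j\ge q_0+1}(\mu^2\vartheta)^{2j}\Big\}.
$$

By (S.15), $\mu^2\vartheta\le(C/k)(d/s^2)^{1/(2q_0+2)}\le C/k$. The exponent is thus $O(k^{-2q_0-2})$, and part (i) follows.

**Step 5: Part (ii).** Take $\mathcal C=2w\,f\circ a_1\circ\cdots\circ a_m$. Here $f\in\mathbb R^n$ is an AR(1) path of unit variance, and the $a_j$ are drawn independently as in Step 1. Add independent $N(0,1)$ errors. Since $|f|^2/n\to1$ in probability, this law is $w$-planted.

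For a random signal in standard Gaussian noise, Theorem 2.6 of Kunisky, Wein and Bandeira (2019) states that

$$
{\rm Adv}_k^2=\sum_{l=1}^k\frac{\mathbb E\langle\mathcal C,\mathcal C'\rangle^l}{l!},
$$

where $\mathcal C'$ is an independent copy of $\mathcal C$.

Given $f'$, the variable $\langle f,f'\rangle$ is Gaussian with variance at most $C|f'|^2$. Its $L^l$ norm is therefore at most $Cl\sqrt n$. Note that $\Lambda_{\rm iid}=\sqrt n\prod_{j\in[m]}\min(s_j,\sqrt{d_j})$. By (S.13) and $l!\ge(l/e)^l$, the $l$-th term is at most

$$
(Cnw^2l^m/\Lambda_{\rm iid})^l\le(C/k)^l.
$$

The sum tends to zero. $\square$

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma L1

By Assumption 1, the process $\mathcal B\mapsto\langle\mathcal E,\mathcal B\rangle$ is centered and has sub-Gaussian increments in the Frobenius metric. The first claim is then Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3).

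For unit vectors $b_j$ and $b_j'$,

$$
\|b_0\circ\cdots\circ b_m-b_0'\circ\cdots\circ b_m'\|_{\rm F}^2\le(m+1)\sum_j|b_j-b_j'|^2.
$$

By the Sudakov–Fernique inequality, the expected Gaussian supremum over a product of sets of unit vectors is at most $\sqrt{m+1}$ times the sum of their Gaussian widths. The $s_j$-sparse unit vectors have width at most $C\psi$ for $j\in[m]$. The width in mode $0$ is at most $\sqrt n$ for $\varepsilon$ and $\sqrt r$ for $\varepsilon_0$. $\square$

### B.2 Proof of Lemma L2

The function $\mathcal N_q$ is a supremum of linear forms, and it is even because (3) is invariant under $x\to-x$. Cauchy–Schwarz gives $\langle\mathcal X,z\circ x\circ u\rangle^2\preceq S's'\|\mathcal X\|_{\rm F}^2$. This proves the upper bound.

Let $b$ be an $s$-sparse unit vector with ordered absolute entries $b_{(1)}\ge b_{(2)}\ge\cdots$, padded with zeros. For $k\le|b|_0$, let $x^{(k)}$ be the sign vector of its $k$ largest entries. Then $b=\sum_k(b_{(k)}-b_{(k+1)})x^{(k)}$, and

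$$
\sum_k(b_{(k)}-b_{(k+1)})\sqrt k=\sum_kb_{(k)}(\sqrt k-\sqrt{k-1})\le\Big(\sum_{k\le s}\frac1k\Big)^{1/2}\le\sqrt L.
$$

Apply this decomposition in mode $\ell$, and to the Kronecker product of the vectors in the modes that are not dense, which is $S$-sparse. Evaluation at a solution of (3) is a pseudo-expectation. Hence $\|\mathcal X\|_{\rm sp}\le\mathcal N_q(\mathcal X)$. In particular $\mathcal N_q$ vanishes only at zero. $\square$

### B.3 Proof of Lemma L3

Write $\mathcal G=K^{-1/2}\sum_{l=1}^K\mathcal G^{(l)}$ with independent standard Gaussian arrays. Conditional expectation maps a Wick product to the Wick product of the conditional expectations (Janson, 1997, Chapter 4). Hence

$$
\mathbb E\Big(\prod_l\mathcal G^{(l)}_{I_l}\ \Big|\ \mathcal G\Big)=K^{-K/2}[\![\mathcal G_{I_1}\cdots\mathcal G_{I_K}]\!].
$$

By Jensen's inequality, we may replace the Wick products in $X$ by $\prod_l\mathcal G^{(l)}_{I_l}$, at the cost of a factor $K^{K/2}$.

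Let $\|\cdot\|_{S_k}$ be the Schatten norm. For independent standard normal $g_a$ and $k\ge2$, the noncommutative Khintchine inequality (Pisier, 2003, Section 9.8) states that

$$
\Big(\mathbb E\Big\|\sum_ag_aB_a\Big\|_{S_k}^k\Big)^{1/k}\le C\sqrt k\,\big\{\|(B_1\ B_2\ \cdots)\|_{S_k}+\|(B_1^\top\ B_2^\top\ \cdots)\|_{S_k}\big\}.
$$

Apply it conditionally to $\mathcal G^{(1)},\dots,\mathcal G^{(K)}$ in turn. This gives a factor $C_Kk^{K/2}$ and one deterministic matrix for each assignment.

The rows of that matrix are indexed by the row-side coordinates, and its columns by the column-side coordinates. A row and a column together determine $\omega$, so its entries are $0$ or $1$. The number of ones in a row is at most the product of the sizes of the column-only index sets, and symmetrically for columns. Its spectral norm is therefore at most $\sqrt{\mathcal V(X)}$. Its rank is at most $|\Omega|$, so its Schatten norm is at most $|\Omega|^{1/k}\sqrt{\mathcal V(X)}\le e\sqrt{\mathcal V(X)}$. $\square$
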